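# The Harm of Benign Overfitting Does Not Depend on the Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Zhang (2024) showed that benign overfitting destroys adversarial robustness in linear regression and in a linearized two-layer network, even when the ground truth is robust. They asked whether richer models, such as Transformers, behave differently. We study all models $f(x)=g(Wx+B)$, where the head $g$ may have any depth, width or form. Suppose the trained model is insensitive to fresh input noise, as measured by $\operatorname{Lip}(g)\|W\Sigma^{1/2}\|_F$. We prove that an adversary can then make it reproduce its noisy training predictions on test inputs, by adding an average of training noise vectors. This perturbation has relative size $n^{-1/2}$ and does not depend on the model. The result holds for stochastic gradient descent on smooth heads up to a logarithmic training time, whose order is sharp. On mixture data it also holds for every weight-decay minimizer, with no smoothness. The main bounds hold for every noise covariance $\Sigma$ and involve neither width nor depth.

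## 1 Introduction

A model can fit noisy labels exactly and still predict well (Bartlett et al., 2020). Hao and Zhang (2024) found that this has a price: the adversarial risk of such a model diverges, although the target is Lipschitz. Their proofs use closed formulas for linear and kernel estimators. They left open whether the harm persists for more complex models, and for attacks measured in other norms.

One might expect a good architecture to remove it. Robust interpolators exist once a model is large enough (Bubeck and Sellke, 2021), so no argument based on capacity can settle the question. An answer has to use the way networks are trained.

We show that it is enough to know how the *first layer* is trained. Write an input as $x=z+u$, where $z$ is the signal and $u$ is independent input noise. Take a group of training examples with similar signals and similar, possibly wrong, labels, and let $\delta$ be the average of their noise vectors. Averaging makes $\delta$ short. We prove that training sends these noise vectors to nearly the same hidden vector, so averaging does not shrink $W\delta$. The rest of the network therefore treats a test input perturbed by $\delta$ as a member of the group.

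**Main contribution.**

- For stochastic gradient descent on the first layer, with the other layers trained by any rule, we bound the error of this attack (Theorem 1). For a class of deep nonlinear networks trained to interpolation, the adversarial risk diverges at every fixed budget (Theorem 2). The training horizon in Theorem 1 has the optimal order (Proposition 1).
- On mixture data with finitely many labels, we prove such a bound for every loss, every head and every weight-decay minimizer, including minimum-norm interpolators (Theorem 3). This covers Transformers (Corollary 1).
- With weight decay, square loss and arbitrary label noise, all uniformly Lipschitz architectures become vulnerable at the same order of budget as linear regression (Theorem 4). The attack also works in other norms, including $\ell_0$.

The proofs rest on two observations.

- For every covariance, the response of a first layer to the noise of a training example is a fixed multiple of that example's own coefficient, up to an error comparable to its response to fresh noise.
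- Weight decay makes equivalent examples share one hidden vector, whatever the head. Copying one example's hidden vector to the others preserves the loss and lets the bias absorb part of the cost.

## 2 Related works

**Implicit bias.** The closest work is Vardi et al. (2022). For two-layer ReLU networks on nearly orthogonal data, they show that a multiple of $\sum_i y_ix_i$ flips every training point at every KKT point of the margin problem. The idea of a universal, transferable attack made by summing training inputs comes from there. Frei et al. (2023) and Li et al. (2024) treat test points from clustered data, again with two layers. Min and Vidal (2024) propose polynomial activations as a remedy, in the spirit of Proposition 1. Neural collapse (Papyan et al., 2020) is a related clustering of features, which Súkeník et al. (2025) prove to be optimal in very deep regularized networks.

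**Benign overfitting.** We use the splitting of the spectrum from Bartlett et al. (2020) and Tsigler and Bartlett (2023). Tracking the coefficient of each noise vector in the weights follows Cao et al. (2022). Our comparison of two examples along one trajectory resembles the stability argument of Hardt et al. (2016).

**Adversarial robustness.** Laws of robustness (Bubeck and Sellke, 2021; Shmalo, 2026) give Lipschitz lower bounds that weaken as the model grows. Paleka and Sanyal (2023) and Peng and Yang (2026) treat all interpolators. Bounds of that generality need training points within the attack radius, which in high dimension takes exponentially many samples. Hou (2026) studies neural tangent kernels, Ranade and Sahai (2026) a linear model, and Zhang et al. (2026) adversarial training of vision Transformers. Melamed et al. (2023) and the preprint arXiv:2612.22210 trace vulnerability to random initial weights that training leaves unchanged. The mechanism here operates even from zero initialization.

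Relative to these works, our results (i) allow an arbitrary trained head of unlimited size, (ii) attack fresh test inputs at a finite radius, and (iii) need no condition on the spectrum in their non-asymptotic form.

## 3 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. For a family $v=(v_1,\dots,v_n)$, let $|v|_n^2=\frac1n\sum_i\|v_i\|^2$. Constants $C$ depend only on the subgaussian constant $\sigma_x$ below. In asymptotic arguments, $C'$ may also depend on the quantities held fixed as $n\to\infty$.

### 3.1 Data assumptions and networks

An input is a matrix $x\in\mathbb R^{p\times T}$ of $T$ tokens, and $T=1$ gives ordinary vectors. The $n$ training examples are i.i.d., with $x=z+u$ and:

1. $y=f_*(z)+\xi$, where $\mathbb E[\xi\mid z]=0$ and $\mathbb E\xi^2=\sigma^2$;
2. $u=\Sigma^{1/2}\eta$ is independent of $(z,y)$, and the entries of $\eta$ are independent, centered and $\sigma_x$-subgaussian, with unit variance.

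Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $l=\operatorname{tr}\Sigma$. In limits $T$ is fixed, while $p$, $\Sigma$ and the network may depend on $n$. Gaussian linear regression with parameter $\theta_*$ and independent label noise has this form, with $z=\mathbb E[x\mid\theta_*^\top x]$.

A network is
$$f(x)=g(Wx+B),\qquad W\in\mathbb R^{m\times p},\quad B\in\mathbb R^{m\times T}.$$
The width $m$ is arbitrary, and the head $g$ may depend on the data. In a vision Transformer, $W$ is the patch embedding and $B$ is the positional embedding.

### 3.2 Performance measures

The training error is $L(f)=\frac1n\sum_i(f(x_i)-y_i)^2$. Given the trained model, the two risks are
$$\mathcal R^{\rm std}(f)=\mathbb E(f(x)-f_*(z))^2,\qquad \mathcal R^{\rm adv}_\alpha(f)=\mathbb E\sup_{\|\delta\|\le\alpha}(f(x+\delta)-f_*(z))^2 .$$
The *noise sensitivity* of the network is
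$$\nu(f)=\operatorname{Lip}(g)\,s(W),\qquad s(W)^2=\mathbb E_u\|Wu\|^2=T\|W\Sigma^{1/2}\|^2 .$$
It satisfies $\mathbb E(f(z+u)-f(z))^2\le\nu^2$. For linear regression, $\nu^2$ is exactly the part of the standard risk caused by $u$, so benign overfitting forces $\nu\to0$. Small $\nu$ is the only form of benignity that we use.

### 3.3 The averaging attack

Fix finitely many disjoint sets of pairs $(z,y)$, called *cells*, each of probability at least $\pi$. For a cell $I$, write $i\in I$ if $(z_i,y_i)\in I$, and let $n_I$ count these indices. Bars denote averages over a cell. Define
$$\delta_I=\frac1{n_I}\sum_{i\in I}u_i,\qquad \bar f_I=\frac1{n_I}\sum_{i\in I}f(x_i).$$
The *replay error* measures how well $\delta_I$ reproduces the training predictions on a fresh input:
$$\mathcal E(f)^2=\sum_I\mathbb E\Big[\mathbf 1\{(z,y)\in I\}\,\big(f(x+\delta_I)-\bar f_I\big)^2\Big].$$

Let $\Omega$ be the event that $n_I\ge n\mathbb P(I)/2$ for all cells and that the conclusion of Lemma 2 (Section 6) holds. It depends only on the training set. By that lemma and the Chernoff bound,
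$$\mathbb P(\Omega)\ge1-10e^{-n}-\pi^{-1}e^{-n\pi/8}.$$
Appendix A shows that on $\Omega$, outside an event of probability $\varepsilon$,
$$\max_I\|\delta_I\|^2\le \frac{C\,Tl\,\log(2/\pi\varepsilon)}{n\pi}. \tag{1}$$
By comparison, $\mathbb E\|u\|^2=Tl$. A small replay error turns overfitting into adversarial risk.

**Lemma 1.** Suppose every $n_I\ge1$, labels differ by at most $\rho$ within each cell, and $\alpha\ge\max_I\|\delta_I\|$. Let $\mathcal C$ be the event that $(z,y)$ lies in some cell, and put
$$A=\mathcal E(f)+\rho+\Big(L(f)\max_I\frac{n\mathbb P(I)}{n_I}\Big)^{1/2}.$$
Then $\sqrt{\mathcal R^{\rm adv}_\alpha(f)}\ge(\mathbb E\,\xi^2\mathbf 1_{\mathcal C})^{1/2}-A$. If $\xi$ is independent of $z$ and $Q_M=\mathbb P(|\xi|\ge M)>0$, then also
$$\sqrt{\mathcal R^{\rm adv}_\alpha(f)}\ge M-\frac{A+M\sqrt{\mathbb P(\mathcal C^c)}}{\sqrt{Q_M}} .$$

## 4 Main results for gradient descent

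### 4.1 Adversarial vulnerability along the trajectory

In this section $B$ is absorbed into the head, so the network at step $k$ is $f_k(x)=g_k(W_kx)$. Let $F_{k,i}\in\mathbb R^{m\times T}$ be the gradient of the loss of example $i$ with respect to $W_kx_i$. The first layer follows
$$W_t=c_tW_0-\sum_{k<t}\frac{\gamma_{t,k}}{b}\sum_{i\in\mathcal B_k}F_{k,i}x_i^\top,\qquad 0\le c_t\le1,\quad 0\le\gamma_{t,k}\le\gamma_k . \tag{2}$$
Here $W_0$ is independent of the data. The $\mathcal B_k$ are independent uniform batches of size $b$, and the coefficients do not depend on them. This form includes step-size schedules, momentum and decoupled weight decay. The head $g_k$ may be any function of the data and the earlier batches.

**Condition 1 (trajectory condition).** We have $\operatorname{Lip}(g_t)\le\Lambda$, and for all $k\le t$:

1. $s(W_k)\le s$ and $|F_k|_n\le\Phi$;
2. $\|W_k(z-z')\|+|y-y'|\le\rho$ whenever $(z,y)$ and $(z',y')$ share a cell;
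3. $\|F_{k,i}-F_{k,j}\|\le\beta(\|W_kx_i-W_kx_j\|+|y_i-y_j|)$ whenever $i$ and $j$ share a cell.

Define the training time and the batch noise by
$$\tau=\frac ln\sum_{k<t}\gamma_k,\qquad \chi^2=\Big(1-\frac bn\Big)\frac{l\,\tau}{b}\max_{k<t}\gamma_k .$$
When $n\lambda_1\ll l$, linear regression fits the label noise in time $\tau$ of order one.

**Theorem 1.** For every $\Sigma$, the following holds on $\Omega$, outside an event of probability $2e^{-n}$ that depends only on $W_0$ and the data. For every algorithm (2) and every $t$,
$$\Big(\mathbb E_{\rm batches}\big[\mathcal E(f_t)^2\,\mathbf 1\{\text{Condition 1}\}\big]\Big)^{1/2}\le C\Lambda e^{\beta\tau}\,(s+\rho+\Phi\chi).$$

For example, let $(z,y)$ take finitely many values with fixed probabilities and labels, and use these values as cells, so that $\rho=0$. Take full batches, so that $\chi=0$. Suppose Condition 1 holds with probability tending to one. Then Lemma 1 and (1) give
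$$\sqrt{\mathcal R^{\rm adv}_\alpha(f)}\ \ge\ \sigma-\sqrt{L(f)}-o_p(1)\qquad\text{for every }\alpha\gg\sqrt{l/n}, \tag{3}$$
with $f=f_t$, as long as $\log\frac1{\Lambda s}-\beta\tau\to\infty$. Whatever the network gains below the noise level in training, it loses to the adversary.

**Remark 1.** If $W_0$ has independent $N(0,1/p)$ entries, then $\mathbb Es(W_0)^2=Tml/p$. In mean-field scaling $\Lambda=O(m^{-1/2})$, so the initial sensitivity vanishes at every width once $l=o(p)$. In the lazy regime it need not vanish. Theorem 1 thus complements the kernel result of Hao and Zhang.

### 4.2 Exploding adversarial risk at interpolation

We now verify Condition 1 and let training run to convergence, with a signal and labels that may both be continuous.

**Condition 2 (one signal direction).** Here $T=1$ and $z=\zeta v$ for a unit vector $v$. The variables $\zeta$ and $\xi$ are independent, with fixed laws of finite variance, and $\xi$ is unbounded. The target is a fixed Lipschitz function of $\zeta$. Finally, $1\le l=o(n)$ and $n\lambda_1=o(l)$.

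If $\Sigma v=0$, the target is a Lipschitz function of $x$, and so it is robust. The covariance in Example 3 of Hao and Zhang is of this type, with $l\asymp n^{4/5}$ and $\lambda_1\asymp n^{-6/5}$.

Fix $c,\Lambda,\beta>0$. Let $\mathcal G$ be the class of heads, of any width, such that $|g(0)|\le\Lambda$, $c\le\|\nabla g\|\le\Lambda$, and both $\nabla g$ and $g\nabla g$ are $\beta$-Lipschitz.

**Example 1.** Compose a fixed number of residual blocks $h\mapsto h+\varphi(h)$ with a unit linear readout. Suppose $\varphi(0)=0$, $\|D\varphi\|_{\rm op}\le1/2$, and $(1+\|h\|)\|D^2\varphi(h)\|_{\rm op}$ is bounded. By the chain rule, this head lies in $\mathcal G$, with constants independent of the width. Smooth blocks with small spectral norms, applied to $h/\sqrt{1+\|h\|^2}$, satisfy the derivative bounds.

**Theorem 2.** Assume Condition 2, $s(W_0)\to0$ and $\|W_0v\|=O(1)$. Let $X$ be the data matrix. Train $W$ by full-batch gradient descent on $L/2$ with step
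$$0<\gamma\le \frac{n}{\beta(1+\max_i|y_i|)\|X\|_{\rm op}^2}.$$
Start from any head in $\mathcal G$. After each step, replace it by any head in $\mathcal G$ whose training error is no larger.

With probability tending to one, $L(f_t)\to0$ geometrically in $t$. Moreover $\sup_t\nu(f_t)=o_p(1)$. For every fixed $\alpha>0$ and every $\tau_n\to\infty$,
$$\inf_{t:\ t\gamma l/n\ge\tau_n}\mathcal R^{\rm adv}_\alpha(f_t)\longrightarrow\infty\quad\text{in probability}.$$

### 4.3 Sharpness of the training horizon

For general heads, the logarithmic limit on $\tau$ cannot be removed.

**Proposition 1.** Let $z=0$, let $y$ be a uniform sign, and let $u\sim N(0,I_p/p)$. For $0<\varepsilon<1/2$, take
$$g(h^+,h^-)=\min(\|h^+\|^2,9)-\min(\|h^-\|^2,9),\qquad W_0=\varepsilon\begin{pmatrix}I_p\\ I_p\end{pmatrix}.$$
Run full-batch gradient descent on $L/2$ with step $n/16$. There is a $t$ with $\tau=O(\log(1/\varepsilon))$ such that, for each $n$, the following hold with probability tending to one as $p\to\infty$:

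- Condition 1 holds with $s=2\varepsilon$, $\rho=0$ and absolute constants $\Lambda,\beta,\Phi$;
- $L(f_t)\le\varepsilon^2$;
- $\mathcal R^{\rm adv}_\alpha(f_t)\le C(\varepsilon+\alpha)^4$ for all $\alpha$.

This network overfits, yet resists perturbations whose size is a small constant times $\|x\|$. So harmless memorization is possible in time $O(\log(1/s))$, and by (3) it takes time $\Omega(\log(1/s))$.

## 5 Extension to weight decay

### 5.1 Arbitrary heads and losses

With weight decay, neither smoothness nor a time limit is needed. Let $\phi$ be any loss with values in $[0,\infty]$, let $\omega>0$, and consider
$$\frac1n\sum_i\phi\big(g(Wx_i+B),y_i\big)+\omega\|W\|^2. \tag{4}$$
Losses with values in $\{0,\infty\}$ give minimum-norm interpolation and maximum-margin classification. A joint minimizer over all layers, under any penalty on the head, minimizes (4) for its own head.

**Theorem 3.** Suppose each cell is a single pair $(z,y)$. For every $\Sigma$, the following holds on $\Omega$, simultaneously for all $m$, $g$, $\phi$ and $\omega$. If $(W,B)$ minimizes (4) with finite value, then
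$$\mathcal E(f)\le \frac C\pi\,\nu(f).$$

Thus the quantity that certifies insensitivity to random noise also certifies the success of the attack. The bound on $\nu$ follows from the objective itself under the next condition.

**Condition 3 (mixture condition).** The signal is one of finitely many distinct centers, indexed by a class $J$. The law of $(J,y)$ is fixed, and $\mathbb Ey^2<\infty$. Also $l=o(n)$ and $n\lambda_1=o(l)$.

**Corollary 1.** Assume Condition 3, with finitely many label values. Let the heads $g_\theta$ satisfy $\operatorname{Lip}(g_\theta)\le C_0(1+\|\theta\|)^D$ for fixed $C_0$ and $D\ge0$. Suppose some $g_{\theta_0}$ with $\|\theta_0\|\le C_0$ is a linear functional of norm one. If $\lambda_1(n/l)^{D+1}\to0$, then $\nu=o_p(1)$ and (3) holds for every minimizer of
$$L(f)+\omega(\|W\|^2+\|\theta\|^2),$$
uniformly in $\omega>0$ and in the width. The same is true for every interpolator that minimizes $\|W\|^2+\|\theta\|^2$.

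**Example 2.** Take a Transformer of fixed depth, with a Lipschitz activation vanishing at zero, pre-normalization $h\mapsto h/\sqrt{1+\|h\|^2}$, and a linear readout. Attention then acts on bounded tokens, so its Lipschitz constant is polynomial in the weight norms, independently of the width. Setting the residual branches to zero gives a linear head. The spectral condition holds, for instance, for $\Sigma=(l/p)I_p$ with $p=n^2$, $l=n^{1-a}$ and $0<a<1/D$.

### 5.2 Arbitrary label noise and the critical budget

With continuous noise, no two examples share a label. The conclusion nevertheless survives.

**Theorem 4.** Assume Condition 3, and fix $\kappa>0$ and $\Lambda\ge1$. Let the head range over any class of $\Lambda$-Lipschitz functions that contains a linear functional of norm one. Every minimizer of $L(f)+\omega\|W\|^2$ with $\omega=\kappa l/n$ satisfies
$$\nu(f)=o_p(1),\qquad L(f)\le\kappa\,\mathbb Ey^2+o_p(1),$$
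and the following.

1. If $\alpha\ll\sqrt{l/n}$, then $\sqrt{\mathcal R^{\rm adv}_\alpha(f)}=\sqrt{\mathcal R^{\rm std}(f)}+o_p(1)$.
2. If $\alpha\gg\sqrt{l/n}$, then (3) holds. If also $\xi$ is independent of $z$, then for every fixed $M$ with $Q_M>0$,
$$\sqrt{\mathcal R^{\rm adv}_\alpha(f)}\ge M-\sqrt{L(f)/Q_M}-o_p(1).$$

For Gaussian label noise, choose $M$ with $Q_M=\kappa$. The limiting adversarial risk is then at least $(2-o(1))\sigma^2\log(1/\kappa)$ as $\kappa\to0$. It diverges as the fit approaches interpolation.

**Remark 2 (other norms).** For Gaussian $u$, given the pairs $(z_i,y_i)$, the attack $\delta_I$ has the law of $u/\sqrt{n_I}$. Its relative size is therefore of order $n^{-1/2}$ in every norm, including $\ell_1$ and $\ell_\infty$.

In Theorem 4 it can also be made sparse. Keep each entry of $\delta_I$ independently with probability $n^{-1/2}$, and multiply it by $\sqrt n$. This changes a fraction $n^{-1/2}$ of the entries on average, each on the scale of its own noise. The replay error increases by only $o_p(1)$ (Appendix D).

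## 6 Outline of the argument

The first lemma holds uniformly over first layers in the span of the data. No independence between the weights and the data is needed.

**Lemma 2 (self-influence).** There is a deterministic $\mu\in[0,l]$ with $\mu\ge l-C\sqrt{nT\lambda_1l}$ such that the following holds with probability at least $1-10e^{-n}$. The Gram matrix of the $nT$ training tokens is at least $\mu I$. For every $m$ and every $W=\sum_ia_ix_i^\top$ with $a_i\in\mathbb R^{m\times T}$,
$$Wu_i=\mu a_i+r_i,\qquad |r|_n\le C\,s(W). \tag{5}$$

Define the *spread* of a family $v$ by
$$[v]^2=\frac1n\sum_I\sum_{i\in I}\|v_i-\bar v_I\|^2=\frac1n\sum_I\frac1{2n_I}\sum_{i,j\in I}\|v_i-v_j\|^2 .$$
This is a seminorm, and $[v]\le|v|_n$. Write $[Wu]$ for the spread of $(Wu_i)_i$.

**Lemma 3.** On $\Omega$, if $\|W(z-z')\|\le\rho$ within each cell, then
$$\mathcal E(f)\le\operatorname{Lip}(g)\big(\rho+s(W)+\sqrt2\,[Wu]\big).$$

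It remains to bound $[Wu]$. Under gradient descent, $a_i$ accumulates the gradients of example $i$. Examples with close hidden vectors and labels receive close gradients, so (5) gives a Gronwall inequality for the spread.

For weight decay we use an exchange argument. Let $(W,B)$ minimize (4) with finite value. Then $W=\sum_ia_ix_i^\top$, since projecting its rows onto the span of the tokens preserves the loss. Put $h_i=Wx_i+B$ and $f_i=g(h_i)$.

**Lemma 4 (exchange).** Work on $\Omega$, and let $z$ be constant on the cell $I$. Put $q=n_I/n$, $d_i=h_i-\bar h_I$, $V_I=\sum_{i\in I}\|d_i\|^2$, and
$$\Delta_I=\frac1{n_I}\sum_{i,j\in I}\big(\phi(f_j,y_i)-\phi(f_i,y_i)\big).$$
If $\Delta_I$ is finite, then
$$qV_I\le2\sum_{i\in I}\langle r_i,d_i\rangle+\frac{\mu}{n\omega}\Delta_I . \tag{6}$$
For the square loss and $\mu>0$, any two examples with the same signal satisfy
$$(f_i-f_j)(y_i-y_j)\ge-\frac{n\omega}\mu\|r_i-r_j\|\,\|h_i-h_j\|. \tag{7}$$

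If labels are constant on the cell, then $\Delta_I=0$ and Theorem 3 follows. In general, (7) says that predictions are almost monotone in the label. The terms $\Delta_I$ then telescope over a fine partition of the labels, which gives Theorem 4.

## 7 Conclusion and discussion

In the settings studied here, the harm found by Hao and Zhang comes from how the first layer stores label noise. Depth, width and attention do not remove it, and one family of perturbations attacks all the models at once.

The results have limits. For nonlinear heads, small $\nu$ is stronger than small prediction variance. We neither need nor prove that the bias of every architecture vanishes. Adaptive optimizers on the first layer are not covered, and neither are weight-decay minimizers with a continuous signal. Proposition 1 suggests a direction for defenses: training should keep the hidden vectors of memorized examples apart.

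## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro (2023). The double-edged sword of implicit bias. arXiv:2303.01456.
- Y. Hao, T. Zhang (2024). The surprising harmfulness of benign overfitting for adversarial robustness. arXiv preprint.
- M. Hardt, B. Recht, Y. Singer (2016). Train faster, generalize better. *ICML*.
- Y. Hou (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.
- B. Li, Z. Pan, K. Lyu, J. Li (2024). Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. arXiv preprint.
- O. Melamed, G. Yehudai, G. Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.
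- H. Min, R. Vidal (2024). Can implicit bias imply adversarial robustness? *ICML*.
- D. Paleka, A. Sanyal (2023). A law of adversarial risk, interpolation, and label noise. arXiv:2207.03933.
- V. Papyan, X. Han, D. Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- J. Peng, Y. Yang (2026). On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.
- G. Ranade, A. Sahai (2026). The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*
- Y. Shmalo (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- P. Súkeník, C. Lampert, M. Mondelli (2025). Neural collapse is globally optimal in deep regularized ResNets and Transformers. arXiv:2505.15239.
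- A. Tsigler, P. Bartlett (2023). Benign overfitting in ridge regression. *JMLR*.
- G. Vardi, G. Yehudai, O. Shamir (2022). Gradient methods provably converge to non-robust networks. arXiv:2202.04347.
- J. Zhang, M. Ding, S. Fu, J. Zhang, D. Wang (2026). Benign overfitting in adversarial training for vision Transformers. arXiv:2604.19724.
- *Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets* (2026). arXiv:2612.22210.

## A Technical lemma from prior work

**Lemma 5 (Hanson–Wright; Rudelson and Vershynin, 2013).** Let $\eta$ have independent, centered, $\sigma_x$-subgaussian entries of unit variance. For fixed $S\succeq0$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\eta^\top S\eta-\operatorname{tr}S|\le C(\sqrt t\,\|S\|+t\|S\|_{\rm op}).$$

We use three consequences.

First, let $G\in\mathbb R^{N\times p}$ have such entries. Apply the lemma with $t=4N$ to $G^\top a$, for $a$ in a $1/4$-net of the unit sphere of size $9^N$. For some $K=K(\sigma_x)\ge1$, with probability at least $1-2e^{-N}$,
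$$\|GSG^\top-(\operatorname{tr}S)I\|_{\rm op}\le K(\sqrt N\|S\|+N\|S\|_{\rm op})\le\tfrac12\operatorname{tr}S+2K^2N\|S\|_{\rm op}. \tag{8}$$
The last step uses $\|S\|^2\le\|S\|_{\rm op}\operatorname{tr}S$.

Second, given the pairs $(z_i,y_i)$, the quantity $n_I\|\delta_I\|^2$ is a quadratic form of this kind with trace $Tl$. It is at most $CTl(1+t)$ with probability at least $1-2e^{-t}$. A union bound over at most $1/\pi$ cells gives (1).

Third, apply the lemma with $t=n$ to the block-diagonal matrix made of $nT$ copies of $\Sigma^{1/2}W_0^\top W_0\Sigma^{1/2}$. With probability at least $1-2e^{-n}$,
$$|W_0u|_n\le C\,s(W_0). \tag{9}$$

## B Proofs for Lemmas 1–3

**Proof of Lemma 1.** On the cell $I$, write
$$f(x+\delta_I)-y=(f(x+\delta_I)-\bar f_I)+(\bar f_I-\bar y_I)+(\bar y_I-y).$$
By the inequalities of Minkowski and Jensen, its $L^2$ norm on $\mathcal C$ is at most $A$.

Let $Y=\sup_{\|\delta\|\le\alpha}|f(x+\delta)-f_*(z)|$. On the cell $I$ we have $Y\ge|\xi|-|f(x+\delta_I)-y|$, which gives the first claim. For the second, $Y$ is a function of $(z,u)$ and hence is independent of $\xi$. Taking $L^2$ norms on $\{|\xi|\ge M\}$ gives
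$$\sqrt{Q_M\,\mathbb EY^2}\ge M\big(\sqrt{Q_M}-\sqrt{\mathbb P(\mathcal C^c)}\big)-A.\qquad\square$$

**Proof of Lemma 2.** Let $N=nT$. Stack the tokens as the rows of $X=Z+U$, where $U=G\Sigma^{1/2}$, and condition on $Z$. Put $k=\lceil10K^2N\rceil$, with $\lambda_i=0$ for $i>p$. Let $P_0$ project onto the top $\min(k,p)$ eigenvectors of $\Sigma$, and define
$$\Sigma_2=\Sigma(I-P_0),\qquad \psi^2=\sum_i\min(\lambda_i,\lambda_k)^2,\qquad \mu=\big(\operatorname{tr}\Sigma_2-3K\sqrt N\psi\big)_+ .$$
Then $\|\Sigma_2\|\le\psi$, $\|\Sigma_2\|_{\rm op}\le\lambda_k$ and $10K^2N\lambda_k^2\le\psi^2$.

The stated lower bound on $\mu$ is trivial if $N\lambda_1\ge l$. Otherwise it follows from $\operatorname{tr}\Sigma_2\ge l-k\lambda_1$ and $\psi^2\le\lambda_1l$.

We apply (8) to five fixed matrices. For $a\in\mathbb R^N$, set
$$w=\Sigma^{1/2}X^\top a=\Sigma^{1/2}Z^\top a+\Sigma G^\top a .$$

*Step 1: a lower bound on $\|w\|$.* Let $P_1$ project onto the orthogonal complement of the range of $\Sigma^{1/2}Z^\top$. The matrix $\Sigma P_1\Sigma$ differs from $\Sigma^2$ by a matrix of rank at most $N$, so its $i$th eigenvalue is at least $\lambda_{i+N}^2$. Truncate its eigenvalues at $\lambda_k^2$ to obtain $S\preceq\Sigma P_1\Sigma$. Then $\|S\|_{\rm op}\le\lambda_k^2$ and $\operatorname{tr}S\ge\psi^2-N\lambda_k^2$. By (8), for all $a$,
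$$\|w\|^2\ge\|P_1w\|^2\ge a^\top GSG^\top a\ge\big(\tfrac12\psi^2-\tfrac52K^2N\lambda_k^2\big)\|a\|^2\ge\tfrac14\psi^2\|a\|^2. \tag{10}$$

*Step 2: self-influence.* The vector $w-\Sigma_2G^\top a$ lies in the sum of the ranges of $\Sigma^{1/2}Z^\top$ and $P_0$. This is a fixed subspace of dimension at most $N+k$. Let $P_2$ be its projector. Applying (8) to $P_2$, $\Sigma_2^2$ and $\Sigma_2$ gives
$$\|GP_2\|_{\rm op}\le C\sqrt N,\qquad\|\Sigma_2G^\top\|_{\rm op}\le2\psi,\qquad\|G\Sigma_2G^\top-\mu I\|_{\rm op}\le5K\sqrt N\psi .$$
Since $UX^\top a=Gw=G(w-\Sigma_2G^\top a)+G\Sigma_2G^\top a$, inequality (10) yields
$$\|UX^\top a-\mu a\|\le C\sqrt N(\|w\|+\psi\|a\|)\le C\sqrt N\,\|\Sigma^{1/2}X^\top a\| .$$
Each row of $W$ has the form $a^\top X$. Squaring and summing over the rows gives $\sum_i\|r_i\|^2\le CN\|W\Sigma^{1/2}\|^2=Cn\,s(W)^2$, which is (5).

*Step 3: the Gram matrix.* Let $P_3$ project onto the orthogonal complement of the ranges of $Z^\top$ and $P_0$. Then $XX^\top\succeq XP_3X^\top=GS'G^\top$, where $S'=\Sigma^{1/2}P_3\Sigma^{1/2}\preceq\Sigma_2$. The difference $\Sigma_2-S'$ has rank at most $N$, so $\operatorname{tr}S'\ge\operatorname{tr}\Sigma_2-N\lambda_k$. By (8), $XX^\top\succeq(\operatorname{tr}\Sigma_2-3K\sqrt N\psi)I$. Since also $XX^\top\succeq0$, we obtain $XX^\top\succeq\mu I$. $\square$

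**Proof of Lemma 3.** For $(z,y)\in I$ and $i\in I$,
$$W(x+\delta_I)-Wx_i=W(z-z_i)+Wu+(W\delta_I-Wu_i).$$
Apply the Lipschitz bound and average over $i$ to get
$$|f(x+\delta_I)-\bar f_I|\le\operatorname{Lip}(g)\Big(\rho+\|Wu\|+\Big(\frac1{n_I}\sum_{i\in I}\|Wu_i-W\delta_I\|^2\Big)^{1/2}\Big).$$
Now take $L^2$ norms and use $\mathbb P(I)/n_I\le2/n$. $\square$

## C Proofs for gradient descent

**Proof of Theorem 1.** Fix the data and $W_0$ so that $\Omega$ and (9) hold. Put $w_{k,i}=(n/b)\mathbf 1\{i\in\mathcal B_k\}$. Given the past, it has mean $1$ and variance $n/b-1$. By (2),
$$W_j-c_jW_0=\sum_ia_{j,i}x_i^\top,\qquad a_{j,i}=-\frac1n\sum_{k<j}\gamma_{j,k}w_{k,i}F_{k,i}.$$
Define
$$\mathcal M_{j,i}=\frac\mu n\sum_{k<j}\gamma_{j,k}(w_{k,i}-1)F_{k,i}\,\mathbf 1\{|F_k|_n\le\Phi\}.$$
For fixed $j\le t$, the summands are martingale differences in $k$. Hence
$$\mathbb E|\mathcal M_j|_n^2\le(l/n)^2(n/b-1)\Phi^2\sum_{k<j}\gamma_k^2\le\Phi^2\chi^2 .$$

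Suppose Condition 1 holds. The pairwise formula for the spread gives $[F_k]\le\beta([W_ku]+\rho)$. Apply (5) to $W_j-c_jW_0$, for which $s(W_j-c_jW_0)\le2s$, and use (9). This gives
$$[W_ju]\le Cs+|\mathcal M_j|_n+\beta\sum_{k<j}\frac{l\gamma_k}n\big([W_ku]+\rho\big).$$
Add $\rho$, multiply by the indicator of Condition 1, and take $L^2$ norms over the batches. The discrete Gronwall inequality yields
$$\big\|([W_tu]+\rho)\,\mathbf 1\{\text{Condition 1}\}\big\|_{L^2}\le e^{\beta\tau}(Cs+\rho+\Phi\chi). \tag{11}$$
Lemma 3 completes the proof. $\square$

**Proof of Theorem 2.** For large $n$, $\mu\ge l/2$. Write $L_k=L(f_k)$. By (9) and the law of large numbers, $L_0\le C'$ with probability tending to one. We work on this event and on that of Lemma 2.

*Step 1: convergence.* The gradient of $L/2$ in $W$ is $G_k=\frac1n\sum_iF_{k,i}x_i^\top$, where $F_{k,i}=(f_k(x_i)-y_i)\nabla g_k(W_kx_i)$. The Gram bound gives $\|G_k\|^2\ge c^2\mu L_k/n$. For a fixed head in $\mathcal G$, this gradient is $(1/\gamma)$-Lipschitz in $W$. Changing the head does not increase the error, so
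$$L_{k+1}\le L_k-\gamma\|G_k\|^2\le(1-c^2\gamma\mu/n)L_k.$$
It also follows that
$$\sqrt{L_k}-\sqrt{L_{k+1}}\ \ge\ \frac c2\sqrt{\frac\mu n}\,\gamma\|G_k\|\ \ge\ \frac{c^2\gamma\mu}{2n}\sqrt{L_k}. \tag{12}$$
Summing gives $\|W_k-W_0\|\le C'\sqrt{n/l}$. Hence, for all $k$,
$$s(W_k)\le s:=s(W_0)+C'\sqrt{n\lambda_1/l}\to0,\qquad\|W_kv\|\le H:=C'\sqrt{n/l}.$$
This proves the first two claims.

*Step 2: cells.* Fix $R$, $\tau_0$ and $\rho$. Cut the square $[-R,R]^2$ of pairs $(\zeta,y)$ into $N_c=O(H)$ rectangles with sides at most $\rho/(2H)$ and $\rho/2$. Keep as cells those of probability at least $\pi=\rho/N_c$. Then
$$\mathbb P(\mathcal C^c)\le\rho+\mathbb P\big((\zeta,y)\notin[-R,R]^2\big).$$
Since $1/\pi=O(\sqrt{n/l})$ and $l\ge1$, we have $\mathbb P(\Omega)\to1$. Since $l=o(n)$, inequality (1) gives $\max_I\|\delta_I\|=o_p(1)$. Condition 1 holds at all times, with $\beta'=\beta(1+R)+\Lambda$ in place of $\beta$.

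*Step 3: all late times.* Let $k_0$ be the first step with $k_0\gamma l/n\ge\tau_0$. Since $\|X\|_{\rm op}^2\ge\mu$, one step advances $\tau$ by at most $2/\beta$. By (11),
$$[W_{k_0}u]\le e^{\beta'(\tau_0+2/\beta)}(Cs+\rho).$$
For $t\ge k_0$, apply (5) to $W_t-W_{k_0}$. Using $|F_k|_n\le\Lambda\sqrt{L_k}$ and (12),
$$[W_tu]-[W_{k_0}u]\le Cs+\Lambda\sum_{k\ge k_0}\frac{\gamma\mu}n\sqrt{L_k}\le Cs+\frac{2\Lambda}{c^2}\sqrt{L_{k_0}}.$$
Also $L_t\le L_{k_0}\le L_0e^{-c^2\tau_0/2}$. By Lemma 3, the quantity $A$ of Lemma 1 satisfies
$$A\le C'\big(e^{\beta'(\tau_0+2/\beta)}(s+\rho)+e^{-c^2\tau_0/4}\big)\qquad\text{for all }t\ge k_0,$$
where $C'$ does not depend on $R$, $\tau_0$ or $\rho$.

Given $M$, we have $Q_M>0$ because $\xi$ is unbounded. Choose $R$ and $\tau_0$ large, and then $\rho$ small. Lemma 1 gives $\inf_{t\ge k_0}\sqrt{\mathcal R^{\rm adv}_\alpha(f_t)}\ge M-1$ with probability tending to one. Since $M$ is arbitrary and eventually $\tau_n\ge\tau_0$, the theorem follows. $\square$

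**Proof of Proposition 1.** By induction, the two blocks of $W_k$ have the form $\varepsilon I+U^\top A_k^\pm U$. The $n\times n$ matrices $A_k^\pm$ depend only on the labels and on $\Gamma=UU^\top$.

Suppose first that $\Gamma=I$. The examples then decouple, and both blocks of $W_ku_i$ remain multiples of $u_i$. Let $a$ be the squared norm of the block with sign $y_i$, let $a'$ be that of the other block, and put $e=1-a+a'$. Initially $a=a'=\varepsilon^2$ and $e=1$. One step gives
$$a\leftarrow a(1+e/8)^2,\qquad a'\leftarrow a'(1-e/8)^2,\qquad e\leftarrow e\Big(1-\frac{a+a'}4-\frac{e(1-e)}{64}\Big).$$
By induction, $e$ decreases within $[0,1]$, $a'\le\varepsilon^2$ and $a+a'\le3/2$. In particular, the truncation in $g$ is never active.

While $e\ge1/2$, each step multiplies $a$ by at least $(17/16)^2$. Afterwards $a\ge1/2$, and each step multiplies $e$ by at most $7/8$. So $e\le\varepsilon/2$ after $t=O(\log(1/\varepsilon))$ steps, and $\tau=t/16$. Throughout, $\|W_k\|_{\rm op}^2\le3/2$.

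As $p\to\infty$ with $n$ fixed, $\Gamma\to I$ in probability. The first $t$ steps are continuous in $\Gamma$ near $I$. Hence, with probability tending to one, $L(f_t)\le\varepsilon^2$, $\|W_k\|_{\rm op}\le2$ and $\|W_ku_i\|\le2$ for all $k\le t$.

The matrix $W_k-W_0$ has rank at most $n$, so $s(W_k)^2=\|W_k\|^2/p\to2\varepsilon^2$. The loss is smooth on the ball of radius $2$, so Condition 1 holds with one cell for each label. Finally, $|f_t(u+\delta)|\le(\|W_tu\|+2\alpha)^2$ and $\mathbb E\|W_tu\|^4\le3s(W_t)^4$. Since $f_*=0$, this gives the risk bound. $\square$

## D Proofs for weight decay

**Proof of Lemma 4.** The signal is constant on $I$ and $\sum_{i\in I}d_i=0$. So (5) gives
$$V_I=\sum_{i\in I}\langle Wu_i,d_i\rangle=\mu\sum_{i\in I}\langle a_i,d_i\rangle+\sum_{i\in I}\langle r_i,d_i\rangle. \tag{13}$$
This proves (6) if $\mu=0$, so assume $\mu>0$. By the Gram bound, for any $t_1,\dots,t_n\in\mathbb R^{m\times T}$ there is a matrix $E$ with $Ex_i=t_i$ and $\|E\|^2\le\mu^{-1}\sum_i\|t_i\|^2$. Therefore
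$$\|W+E\|^2-\|W\|^2\le2\sum_i\langle a_i,t_i\rangle+\frac1\mu\sum_i\|t_i\|^2. \tag{14}$$

For $j\in I$, take $t_i=(d_j-d_i)\mathbf 1\{i\in I\}-qd_j$, and replace $B$ by $B+qd_j$. Every example in $I$ now has hidden vector $h_j$, and the other hidden vectors are unchanged. Moreover,
$$\sum_i\|t_i\|^2=V_I+\big(n_I(1-q)^2+(n-n_I)q^2\big)\|d_j\|^2=V_I+n_I(1-q)\|d_j\|^2 .$$
Averaged over $j\in I$, this equals $(2-q)V_I$. The average of $t_i$ is $-d_i\mathbf 1\{i\in I\}$, and the average change in the loss term is $\Delta_I/n$. None of these competitors improves (4), so
$$0\le\frac{\Delta_I}n+\omega\Big(-2\sum_{i\in I}\langle a_i,d_i\rangle+\frac{2-q}\mu V_I\Big).$$
Multiplying by $\mu/\omega$ and substituting (13) gives (6).

For (7), swap $h_i$ and $h_j$ by taking $t_i=h_j-h_i=-t_j$ and all other targets zero. The loss term changes by $\frac2n(f_i-f_j)(y_i-y_j)$. By (14) and (5), the penalty increases by at most
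$$\frac{2\omega}\mu\big\langle h_j-h_i-\mu(a_j-a_i),\,h_j-h_i\big\rangle=\frac{2\omega}\mu\langle r_j-r_i,\,h_j-h_i\rangle .$$
The total change is nonnegative, which proves (7). $\square$

**Proof of Theorem 3.** Here $\Delta_I=0$ and $q\ge\pi/2$. By (6) and Cauchy–Schwarz, $V_I\le16\pi^{-2}\sum_{i\in I}\|r_i\|^2$. Summing over the cells gives $[Wu]\le4|r|_n/\pi\le Cs(W)/\pi$. Apply Lemma 3 with $\rho=0$. $\square$

**Proof of Corollary 1.** Under Condition 3, $\mu=(1-o(1))l$. By the Gram bound, the linear head interpolates with a first layer of squared norm at most $\sum_iy_i^2/\mu$. Comparing with this network gives $\|W\|^2+\|\theta\|^2\le C'n/l$. Hence
$$\nu^2\le T\lambda_1\|W\|^2\operatorname{Lip}(g_\theta)^2\le C'\lambda_1(n/l)^{D+1}\to0.$$
Take all values of $(z,y)$ as cells, so that $n_I/n\to\mathbb P(I)$ in probability. Inequality (3) is trivial if $L\ge\sigma^2$. Otherwise it follows from Theorem 3, Lemma 1 and (1). $\square$

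**Proof of Theorem 4.** The same comparison gives
$$L+\omega\|W\|^2\le\frac\omega\mu\sum_iy_i^2=\kappa\,\mathbb Ey^2+o_p(1).$$
So $\|W\|^2=O_p(n/l)$. This gives $s(W)=o_p(1)$ and $\operatorname{Lip}(f)=O_p(\sqrt{n/l})$, and the latter proves part 1. Since $\mu\sum_i\|a_i\|^2\le\|W\|^2$, Lemma 2 also gives
$$|r|_n=o_p(1),\qquad|Wu|_n=O_p(1). \tag{15}$$

Fix $R\ge1$ and $\rho\in(0,1)$. Within each class, consider the label intervals $[j\rho,(j+1)\rho)$ that meet $[-R,R]$. Keep as cells the class–interval pairs of probability at least $\rho^{3/2}$. Below, $C'$ may depend on $R$ but not on $\rho$. Then $\mathbb P(\mathcal C^c)\le\mathbb P(|y|>R)+C'\sqrt\rho$. With probability tending to one, every cell satisfies
$$\frac1{n_I}\sum_{i\in I}|f_i|\le R+1+\sqrt{nL/n_I}\le C'\rho^{-3/4}. \tag{16}$$

For the square loss, $\Delta_I=2\sum_{i\in I}(f_i-c_I)(y_i-\bar y_I)$ for any number $c_I$. Divide (6) by $n_I$, and use (15) and $\mu/(n\omega)\le1/\kappa$. This gives
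$$\frac{V_I}n\le\frac{2\rho}\kappa\cdot\frac1{n_I}\sum_{i\in I}|f_i-c_I|+o_p(1). \tag{17}$$

List the cells of one class in increasing order as $I_1,I_2,\dots$. Take $c_{I_1}=c_{I_2}=0$, and $c_{I_k}=\bar f_{I_{k-2}}$ for $k\ge3$. If $i\in I_k$ and $j\in I_{k-2}$, then $y_i-y_j\ge\rho$, so (7) gives
$$(f_j-f_i)_+\le\frac{n\omega}{\mu\rho}\,\|r_i-r_j\|\,\|Wu_i-Wu_j\| .$$
By (15) and Cauchy–Schwarz, the average of the right side over these pairs is $o_p(1)$. By Jensen's inequality, the average of $(c_{I_k}-f_i)_+$ over $I_k$ is also $o_p(1)$. Therefore
$$\frac1{n_{I_k}}\sum_{i\in I_k}|f_i-c_{I_k}|=\bar f_{I_k}-\bar f_{I_{k-2}}+o_p(1).$$

Now sum (17) over the cells. These differences telescope. Together with the first two cells, they leave at most six terms per class, each bounded by (16). Hence
$$[Wu]^2\le C'\rho^{1/4}+o_p(1).$$
Lemma 3 gives $\mathcal E(f)\le C'\rho^{1/8}+o_p(1)$. By (1), $\max_I\|\delta_I\|\le\alpha$ with probability tending to one. Apply Lemma 1, and let $n\to\infty$, then $\rho\to0$, then $R\to\infty$. Since $\xi^2$ has a fixed integrable law, $\mathbb E\,\xi^2\mathbf 1_{\mathcal C}\to\sigma^2$. This proves part 2. $\square$

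**Proof of Remark 2.** Let $\delta'_I$ be the sparse perturbation. Averaging over the choice of entries,
$$\mathbb E\|W(\delta'_I-\delta_I)\|^2\le\sqrt n\,T\,\|W\|^2\,\|\delta_I\|_\infty^2 .$$
Given the pairs $(z_i,y_i)$, the fourth moments of the entries of $\delta_I$ give
$$\mathbb E\|\delta_I\|_\infty^2\le\frac C{n_I}\Big(T\sum_j\Sigma_{jj}^2\Big)^{1/2}\le\frac{C\sqrt{T\lambda_1l}}{n_I}.$$
Since $\|W\|^2=O_p(n/l)$, we obtain $\|W(\delta_I'-\delta_I)\|^2=O_p(\sqrt{n\lambda_1/l})=o_p(1)$. The head is $\Lambda$-Lipschitz, so $\sup_x|f(x+\delta'_I)-f(x+\delta_I)|=o_p(1)$. $\square$
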